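# What ReLU Flows Learn: A Gaussian Barrier for Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing flows built from ReLUs are universal density approximators; however, they train poorly, and it has not been known what they learn instead of the data. In this paper, we show that for every data distribution, every stationary point of backpropagation on a stack of one-dimensional ReLU Exact-Lipschitz Flows is the Gaussian fit. On multivariate Student data, no ReLU flow of any width, depth or architecture beats the Gaussian fit, either at a stationary point or in the long-run average of stochastic gradient descent. This error is linear in the dimension and, up to one nat, remains a lower bound for arbitrary data divided by an independent chi variable. Further, on Student or uniform data, a deep triangular ReLU block converges in time average to the Gaussian fit from every initialization.

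## 1 Introduction

Training a normalizing flow means differentiating a log-determinant, which makes flows sensitive to the choice of activation. The Exact-Lipschitz Flow (ELF) of Gopal (2021) is a clear example. It is first constructed with ReLU, and its universality theorem is proved for ReLU. However, Appendix D of that paper reports that a ReLU ELF with 2048 hidden units cannot fit a one-dimensional uniform distribution. This failure motivates the smoother activation FELU, and is tentatively attributed to the vanishing second derivative of ReLU.

That explanation says the gradient is wrong; it does not say where the wrong gradient leads. The weights still receive a signal from the log-determinant, and the term lost at each kink is small when the kink is small. One might therefore expect a wide or deep network, with many small kinks, to get close to the data.

In this paper, we ask what a ReLU flow does learn. We show that a one-dimensional ReLU ELF can only come to rest at a Gaussian, whatever the data. For arbitrary ReLU flows in any dimension, we identify data on which the Gaussian fit is exactly the best performance that backpropagation can sustain, although the same flows can represent the data arbitrarily well. Finally, we prove global convergence to the Gaussian fit for triangular blocks of any depth.

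## 2 Related Work

### 2.1 Flows

Residual flows (Behrmann et al., 2019; Chen et al., 2019) use activations with continuous derivatives, although the change of variables formula remains valid for ReLU (Koenen et al., 2021). Dinh et al. (2019) and Shah et al. (2022) note that piecewise linear maps make the log-likelihood discontinuous. The latter also prove that certain wide tanh flows stay nearly linear for a bounded number of steps, an effect of their initialization.

Other negative results concern representation, such as the tails of Lipschitz flows (Jaini et al., 2020) and the non-universality of volume-preserving flows (Draxler et al., 2024). Our barrier holds for flows that can reach arbitrarily small KL divergence (Appendix B).

### 2.2 Gradients of Discontinuous Objectives

Backpropagation through a discontinuous integrand drops a boundary term (Lee et al., 2018). The closest work to ours is an appendix of Müller et al. (2019). For a piecewise linear transform with two bins, they show that the resulting gradient for the bin boundary can have a fixed sign. Theorem A.1 rests on a sign argument of the same kind, for any number of units and layers. Rowan (2025) diagnoses the missing term in the Deep Ritz method and observes experimentally that training leaves an accurate initialization. To our knowledge, no earlier work classifies the stationary points of a ReLU flow, bounds its trained loss independently of the architecture, or identifies its limit.

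Our proofs borrow several standard ideas:

- the decomposition of a ReLU network into input and bias terms (Srinivas and Fleuret, 2019);
- the use of homogeneity to track parameter norms (Du et al., 2018);
- the telescoping argument of online gradient descent (Zinkevich, 2003);
- the quadratic Stein kernels of Pearson distributions (Diaconis and Zabell, 1991);
- the tangent bound behind the EM algorithm for Student models (Lange et al., 1989).

## 3 Background

Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. A flow $f$ with Jacobian $J$ defines the density $q_f=\gamma(f)\,|\det J|$ and the loss

$$\ell(x)=\tfrac12|f(x)|^2-\log|\det J(x)|+\tfrac d2\log 2\pi .$$

For data $X\sim p$ with finite second moment, we write $\mathcal L(f)=\mathbb E\,\ell(X)$ and $\mathrm{KL}(f)=\mathrm{KL}(p\,\|\,q_f)$. The latter equals the divergence of the law of $f(X)$ from $\gamma$. The *Gaussian fit* is the Gaussian with the mean and covariance of $X$; its loss is $\mathcal L_G$. Functions inside expectations are evaluated at $X$.

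### 3.1 ReLU Flows

A *ReLU network* is a finite feedforward graph of affine maps and ReLUs. The linear coefficients are its *weights*, and the constant terms, possibly shared, are its *biases* $b$. A *ReLU flow* is a ReLU network that is a bijection of $\mathbb R^d$. This covers residual flows with ReLU, leaky ReLU or sorting activations, additive ReLU couplings, invertible linear layers, ActNorm, and their compositions.

A one-dimensional ReLU ELF followed by ActNorm is a strictly increasing map

$$y\mapsto ay+c+\sum_{i=1}^H u_i\,\mathrm{ReLU}(w_iy+b_i).\tag{3.1}$$

Weights may be produced by any normalization that sends no gradient to the biases. Spectral normalization qualifies. So does exact Lipschitz normalization, since the slopes of (3.1) involve the biases only through indicators.

### 3.2 Backpropagation

At an input $x$, backpropagation *freezes* the network: ReLUs with positive input become the identity and the others become zero. The frozen network has the form

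$$f(x)=Jx+Bb,\tag{3.2}$$

where $J$ and $B$ depend only on the weights and the activation pattern. Each pattern occupies a convex set of inputs, so $J$ is the true Jacobian at almost every $x$. Backpropagation returns the parameter gradient $G(x)$ of the frozen loss. A set of parameters is *stationary* if the corresponding coordinates of $\mathbb E\,G(X)$ vanish.

Stochastic gradient descent (SGD) on a set of parameters subtracts $\eta_kG_k$ from them at step $k$. Here $G_k$ averages their coordinates of $G$ over a fresh minibatch. The initialization and the step sizes are deterministic. We write

$$S_T=\sum_{k<T}\eta_k,\qquad V_T=\sum_{k<T}\eta_k^2\,\mathbb E|G_k|^2,\qquad \overline F_T=\frac1{S_T}\sum_{k<T}\eta_k\,\mathbb E F(f_k),$$

and assume $V_T<\infty$. All other parameters may follow **any** rule that keeps $f_k$ a flow and does not see future minibatches.

## 4 The Gaussian Barrier

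We start with ELF in one dimension and generalize in Section 4.3. Formal statements and proofs are in Appendix A.

### 4.1 1-D ELF

Consider a unit of (3.1) with $w_i=1$ and kink $t=-b_i$. Backpropagation gives

$$\mathbb E\,G_{b_i}=u_i\,\mathbb E\big[f\,\mathbf 1_{X>t}\big].$$

The true derivative has the additional term $-p(t)\log\big(f'(t+)/f'(t-)\big)$. Without it, nothing holds the kink in place: an increasing $f$ with mean zero has positive mean on every right tail. Convex kinks drift right and concave kinks drift left, wherever the data would like them to be.

Consequently, **every stationary point of a stack of ReLU ELFs equals the Gaussian fit on the convex hull of the data** (Theorem A.1). This holds for every width, depth and distribution, including a finite training set.

Keeping the kinks in motion does not help. The flux of kinks through a point is proportional to the curvature of $f$ there, and there are only $H$ kinks. For the class with $w_i=1$ used in the universality proof of Gopal (2021), this gives a long-run error independent of $H$ on every smooth non-Gaussian density that is positive on its supporting interval (Theorem A.2).

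### 4.2 Deep 1-D Flows

The experiment of Gopal (2021) places the flow between two affine layers. In Theorem A.3, we show that these four parameters are enough to cause the failure. Once they are stationary, no ReLU flow between them beats the Gaussian fit on uniform data. The same holds for Student data and for all log-concave Beta and Gamma data. Conversely, only Pearson distributions can have this property.

### 4.3 Higher Dimensional Distributions

Let $X$ be centered Student data with $\nu>2$ degrees of freedom, and let $K_{\nu,d}$ be the KL error of its Gaussian fit. In Theorem A.4, we show that every ReLU flow satisfies

$$\mathrm{KL}(f)\ \ge\ K_{\nu,d}-\frac{1}{\nu-2}\,\big\langle b,\ \mathbb E\,G_b\big\rangle .\tag{4.1}$$

In other words, whenever the flow beats the Gaussian, the expected gradient pushes its biases toward zero at a rate at least proportional to its advantage. Since $|b|^2$ cannot become negative, SGD on the biases gives

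$$\overline{\mathrm{KL}}_T\ \ge\ K_{\nu,d}-\frac{|b_0|^2+V_T}{2(\nu-2)S_T}.\tag{4.2}$$

The Gaussian fit attains equality in (4.1), so $K_{\nu,d}$ cannot be increased. The key idea of the proof is that the bias gradient reweights the term $\frac12|f|^2$ of the loss, and the reweighted loss is minimized by a linear map.

The barrier comes from the random scale in a Student vector. Both bounds hold with $K_{\nu,d}-1$ for $X=Y/\sqrt{\chi^2_\nu}$, where $Y$ is *any* independent vector with a density and finite second moment. The argument also applies to the autoregressive model ELF-AR with an arbitrary hypernetwork (Corollary A.2).

### 4.4 Convergence to the Gaussian Fit

The field $\mathbb E\,G$ is not the gradient of the loss, so the usual descent arguments do not apply. However, for a triangular residual block of any depth, we find a quadratic Lyapunov function whose dissipation controls the distance from $f$ to the Gaussian fit (Theorem A.5). The result covers Student data, uniform data on a ball, and the radial family between them. With bounded parameters and finite fourth moments, the average squared distance is $O(T^{-1/2})$.

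No condition is placed on the initialization. In one dimension the block can start at arbitrarily small KL error, and training then removes everything but the mean and variance.

## 5 Examples

Table 1 evaluates the barrier in closed form. Writing $\psi$ for the digamma function, Equation (A.5) and Stirling's formula give

$$K_{\nu,d}=\tfrac d2\left[\psi(\tfrac\nu2)-\log(\tfrac\nu2-1)\right]-\tfrac12\log d+O_\nu(1).$$

**Table 1:** Lower bounds on the KL error at stationary points.

| Data | Flow | Bits/dim |
|---|---|---|
| Uniform | any 1-D ReLU flow between affine layers | 0.25 |
| Exponential | any 1-D ReLU flow between affine layers | 0.60 |
| Volatility model with $t_4$ innovations | one ReLU ELF-AR layer | 0.12 |
| Any $Y/\sqrt{\chi^2_4}$, $d=3072$ | any ReLU flow | 0.30 |

For scale, RealNVP and uniformly dequantized ELF-AR differ by 0.25 bits/dim on CIFAR-10 (Gopal, 2021).

## 6 Limitations

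Our results are theoretical. The trajectory bounds concern SGD with fresh samples and allow long transients. For Adam, only the statements about stationary points apply.

We prove convergence only for one triangular block and one family of distributions. For a ReLU ELF on general data, we exclude non-Gaussian stationary points but not oscillation. Theorem A.3 leaves the remaining Pearson distributions undecided. Affine couplings with ReLU conditioners are not ReLU flows, and our barrier does not apply to them.

## 7 Conclusion and Future Work

In this work, we have shown that the failure of ReLU flows has an exact form: on natural families of data, the best that backpropagation can sustain is the Gaussian fit, at any width and depth. A smoother activation such as FELU therefore does something that added capacity cannot. Future work can explore whether a ReLU ELF converges on multimodal data, and whether Theorem A.5 extends to stacks and dense Jacobians.

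## A Proofs of the Barrier

**Definition A.1.** A flow is *triangular* if each $f_t$ depends only on $x_{\le t}$ and $J_{tt}>0$ almost everywhere. Every increasing one-dimensional ReLU flow is triangular.

**Definition A.2.** A density on $\mathbb R$, standardized to mean zero and variance one, is *Pearson* if $A_0(x)=\int_x^\infty y\,p(y)\,dy$ equals $\tau(x)p(x)$ almost everywhere for a polynomial $\tau$ of degree at most two. The Gaussian, Beta, Gamma and Student ($\nu>2$) densities are Pearson.

**Definition A.3.** For $\lambda\ge-\frac1{d+2}$ with $\lambda\ne0$, let $s=\frac12(d+2+1/\lambda)$ and

$$p_\lambda(x)\propto(1+\lambda|x|^2)^{-s}\quad\text{on }\{1+\lambda|x|^2>0\}.$$

For $\lambda>0$, this is Student with $\nu=2+1/\lambda$. For $\lambda=-\frac1{d+2}$, it is uniform on a ball.

**Definition A.4.** For a ReLU network $f:\mathbb R^d\to\mathbb R^d$, let $D(f)=\mathbb E\langle f,\,f-JX\rangle$.

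**Lemma A.1.** *For every ReLU flow, $\langle b,\mathbb E\,G_b\rangle=D(f)$. Under SGD on all biases,*

$$2S_T\overline D_T=|b_0|^2-\mathbb E|b_T|^2+V_T.$$

*Proof.* In (3.2), $J$ does not depend on $b$. Hence $G_b=B^\top f$ and $\langle b,G_b\rangle=\langle f,Bb\rangle=\langle f,f-Jx\rangle$. For the second claim, take expectations in $|b_{k+1}|^2=|b_k|^2-2\eta_k\langle b_k,G_k\rangle+\eta_k^2|G_k|^2$ and sum over $k$. ∎

**Lemma A.2.** *Let $X\sim p_\lambda$. Then $X$ has mean zero and identity covariance. There is a measure $M\ge0$ such that every ReLU network $f:\mathbb R^d\to\mathbb R^d$ satisfies*

$$\tfrac12\mathbb E|f|^2+\lambda D(f)=\tfrac12\int|f|^2dM=\tfrac12\int|f-x|^2dM+\mathbb E\operatorname{tr}J-\tfrac d2.\tag{A.1}$$

*Proof.* For $\lambda>-\frac1{d+2}$, let

$$dM=m\,p_\lambda\,dx,\qquad m(x)=\frac{1+(d+2)\lambda}{1+\lambda|x|^2}.$$

For the uniform ball, let $M$ be $p_\lambda(0)/\sqrt{d+2}$ times surface measure on its boundary. In both cases, as distributions,

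$$\nabla p_\lambda=-xM,\qquad (1+\lambda|x|^2)M=(1+(d+2)\lambda)\,p_\lambda.\tag{A.2}$$

The first identity gives $\mathbb E\operatorname{div}v=\int\langle x,v\rangle dM$ for locally Lipschitz $v$ with $|Dv|=O(1+|x|^2)$. For $\lambda>0$, the boundary term at radius $R$ is $O(R^{2-\nu})$ and vanishes in the limit.

Let $h=\frac12|f|^2$, so that $\langle f,Jx\rangle=\langle x,\nabla h\rangle$. Taking $v=hx$,

$$D(f)=\mathbb E\big[(d+2)h-\operatorname{div}(hx)\big]=(d+2)\,\mathbb Eh-\int|x|^2h\,dM.$$

The second identity in (A.2) now gives $\mathbb Eh+\lambda D(f)=\int h\,dM$.

Taking $v=f$ and $v=x$ gives $\int\langle x,f\rangle dM=\mathbb E\operatorname{tr}J$ and $\int|x|^2dM=d$. Expanding $|f-x|^2$ proves the second equality in (A.1). Finally, $f(x)=x$ gives $\mathbb E|X|^2=d$, and $p_\lambda$ is radial. ∎

### A.1 1-D ELF

**Theorem A.1.** *Let $X$ be any real random variable with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Let $f$ be a composition of strictly increasing layers (3.1). If the biases $c$ and $b_i$ of all layers are stationary, then $f$ is affine on the convex hull of the support of $X$. If the scale of the final ActNorm is also stationary, then $f(x)=(x-\mu)/\sigma$ there.*

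*Proof.* Call a unit *live* if $u_iw_i\ne0$ and the event $E_i$ that its input is positive has probability in $(0,1)$. A layer with no live unit is affine on the convex hull of the support of its input. Its slope there is positive and almost surely equals its frozen slope.

Suppose there is a live unit, and take one in the last layer that has any. The later layers contribute a constant factor $\rho>0$ to backpropagation. For this layer,

$$\mathbb E\,G_c=\rho\,\mathbb Ef,\qquad \mathbb E\,G_{b_i}=\rho\,u_i\,\mathbb E[f\,\mathbf 1_{E_i}].$$

Stationarity forces $\operatorname{Cov}(f(X),\mathbf 1_{E_i})=0$. However, the earlier layers are increasing, so $E_i$ is $\{X>t\}$ or $\{X<t\}$ for some $t$. Since $f$ is strictly increasing, its conditional means on $E_i$ and on the complement differ. This is a contradiction.

Thus $f$ is affine on the convex hull. Stationarity of the last shift gives $\mathbb Ef=0$, and stationarity of the last scale then gives $\mathbb Ef^2=1$. ∎

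**Theorem A.2.** *Let $p$ be a non-Gaussian density with finite variance, positive and $C^1$ on an open interval $I$ that carries all its mass. There are $c_p,C_p>0$, depending only on $p$, such that for one layer (3.1) with all $w_i=1$, SGD on $b_1,\dots,b_H$ satisfies*

$$\overline{\mathrm{KL}}_T\ge c_p-C_p\,\frac{H+V_T}{S_T}.$$

*Proof.* Let $f_*$ be the increasing map sending $p$ to $\gamma$. It is $C^2$ on $I$ and not affine. Let $A_f(t)=\int_t^\infty fp$, so that $A_{f_*}=\gamma(f_*)>0$. Choose $\zeta\in C_c^\infty(I)$ with $\int\zeta A_{f_*}f_*''=1$.

For $f$ piecewise linear or $f=f_*$, integration by parts gives

$$\mathcal B(f):=\int\zeta A_f\,df'=\int\zeta''A_ff-\int\zeta'pf^2-\tfrac12\int(\zeta p)'f^2.$$

Write $\|\cdot\|$ for the norm of $L^2(p)$. We have $|A_f|\le\|f\|$, and $p$ is bounded below on the support of $\zeta$. The right side is therefore a bounded quadratic form on $L^2(p)$; let $N$ be its norm.

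Let $\delta=\|f-f_*\|$. Both maps are increasing, so $\delta$ is the $W_2$ distance between the law of $f(X)$ and $\gamma$. Talagrand's (1996) inequality, $W_2(\cdot,\gamma)^2\le2\,\mathrm{KL}(\cdot\|\gamma)$, gives $\delta^2\le2\,\mathrm{KL}(f)$. Since $\|f_*\|=1$,

$$\mathcal B(f)\ge1-2N\delta-N\delta^2\ge\tfrac12-2(2N^2+N)\,\mathrm{KL}(f).$$

Now let $Z'=\zeta$ and consider $\sum_iZ(t_i)$, where $t_i=-b_i$. A step moves $t_i$ by $\eta_ku_iA_{f_k}(t_i)$ in conditional expectation, and $\sum_iu_i\zeta(t_i)A_{f_k}(t_i)=\mathcal B(f_k)$. The sum $\sum_iZ(t_i)$ can change by at most $H\|\zeta\|_{L^1}$ overall. By Taylor's theorem,

$$S_T\overline{\mathcal B}_T\le H\|\zeta\|_{L^1}+\tfrac12\|\zeta'\|_\infty V_T.$$

Combining the last two displays proves the claim. ∎

### A.2 Deep 1-D Flows

**Theorem A.3.** *Let $X$ have a density on $\mathbb R$ and finite variance. Consider increasing ReLU flows whose first and last layers are affine maps with stationary scale and shift.*

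1. *Suppose $X$ is an affine image of a Gaussian, a Student ($\nu>2$), a Gamma (shape $\ge1$) or a Beta (both parameters $\ge1$). Then every such flow has $\mathcal L(f)\ge\mathcal L_G$, with equality only if it equals the Gaussian fit on the support.*
2. *If $X$ is not Pearson, some such flow has $\mathcal L(f)<\mathcal L_G$.*

*Proof.* Varying the four parameters amounts to replacing $f(x)$ by $f(x)+\epsilon$, $(1+\epsilon)f(x)$, $f(x+\epsilon)$ and $f((1+\epsilon)x)$. In the frozen network, $\log f'$ changes at the rates $0,1,0,1$. Stationarity is therefore equivalent to

$$\mathbb Ef=0,\qquad\mathbb Ef^2=1,\qquad\mathbb E[ff']=0,\qquad\mathbb E[Xff']=1.\tag{A.3}$$

We may standardize $X$, and reflect both $X$ and $f$ if needed. Write $f=x+e$. Under (A.3),

$$\mathcal L(f)-\mathcal L_G=-\mathbb E\log(1+e').$$

By Fubini's theorem, $\int A_0=1$ and $\mathbb E[Xe]=\int A_0e'$.

*Part 1.* Write $\tau=\kappa x^2+\rho x+\tau_0$. Here $\tau_0>0$ because $A_0(0)>0$. Expanding (A.3) gives $\mathbb Ee=0$ and

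$$\mathbb E[Xe]=-\tfrac12\mathbb Ee^2,\qquad\mathbb E[Xe']=-\mathbb E[ee'],\qquad\mathbb E[X^2e']=\tfrac12\mathbb Ee^2-\mathbb E[Xee'].$$

Substituting these into $\mathbb E[Xe]=\mathbb E[\tau e']$ and integrating by parts,

$$\tau_0\,\mathbb Ee'=-\tfrac{1+\kappa}2\,\mathbb Ee^2+\mathbb E[(\kappa X+\rho)ee']=-\tfrac12\int e^2\,dN,$$

where $N=(1+\kappa)p+((\kappa x+\rho)p)'$. The derivative is distributional, so $N$ includes atoms at the jumps of $p$. There is no term at infinity because $|x|^3p(x)\to0$.

The relation $(\tau p)'=-xp$ rearranges to

$$xN=-(\tau_0p'+\rho p)=-\tau_0\exp(-\rho x/\tau_0)\,\tilde p\,',\qquad\tilde p=\exp(\rho x/\tau_0)\,p.$$

Near zero, $p$ is smooth and positive. Hence $N$ has no atom at zero and $\tilde p\,'(0)=0$. In the Gaussian, Gamma and Beta cases $\tilde p$ is log-concave, and in the Student case $\rho=0$. In all cases, $\tilde p$ is nondecreasing to the left of zero and nonincreasing to the right, so $N\ge0$.

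It follows that $\mathbb E\log(1+e')\le\mathbb Ee'\le0$. Equality throughout forces $e'=0$ on the support, and then $e=0$ there.

*Part 2.* On continuous piecewise linear functions $e$, consider

$$\Xi(e)=\big(\mathbb Ef,\ \mathbb Ef^2,\ \mathbb E[ff'],\ \mathbb E[Xff'],\ \mathbb E\log f'\big).$$

Its derivative at zero is

$$e\mapsto\Big(\mathbb Ee,\ \ 2\!\int\!A_0e',\ \ \mathbb Ee+\!\int\!xp\,e',\ \ \int\!(A_0+x^2p)e',\ \ \int\!p\,e'\Big).$$

Since $X$ is not Pearson, the functions $A_0,p,xp,x^2p$ are linearly independent in $L^1$. The function $e'$ can be any step function, and $\mathbb Ee$ can be set separately by adding a constant. The derivative is therefore onto $\mathbb R^5$.

Restrict $\Xi$ to a five-dimensional subspace on which this derivative is invertible. By the inverse function theorem, for small $\epsilon>0$ there is an $e$ with $|e'|<1$ and $\Xi(e)=(0,1,0,1,\epsilon)$. The flow $x+e$ satisfies (A.3) and has loss $\mathcal L_G-\epsilon$. ∎

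### A.3 Higher Dimensional Distributions

**Theorem A.4.** *Let $\nu>2$, $\lambda=1/(\nu-2)$ and $K_{\nu,d}=\mathrm{KL}(p_\lambda\|\gamma)$. Suppose one of the following holds.*

- *(a) $X$ is an invertible linear image of a vector with density $p_\lambda$, and $K=K_{\nu,d}$.*
- *(b) $X=Y/\sqrt\chi$, where $Y$ has a density on $\mathbb R^d$ and finite second moment, $\chi\sim\chi^2_\nu$ is independent of $Y$, and $K=K_{\nu,d}-1$.*

*Then every ReLU flow satisfies $\mathrm{KL}(f)\ge K-\lambda D(f)$. Consequently:*

1. *If all biases are stationary, then $\mathrm{KL}(f)\ge K$.*
2. *Under SGD on all biases, $\overline{\mathrm{KL}}_T\ge K-\lambda(|b_0|^2+V_T)/(2S_T)$.*
3. *If, further, the weights are uniformly bounded, $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, then $\liminf_T\overline{\mathrm{KL}}_T\ge K$.*

*Proof.* Write $-\log p_\lambda(z)=\Theta(|z|^2/2)$, where $s=(\nu+d)/2$ and

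$$\Theta(r)=\Theta(0)+s\log(1+2\lambda r),\qquad\Theta(0)=\log\frac{\Gamma(\nu/2)(\pi/\lambda)^{d/2}}{\Gamma(s)}.$$

Let $\mu$ be the law of $f(X)$ and let $h=\frac12|f|^2$. Since $\mathrm{KL}(\mu\|p_\lambda)\ge0$,

$$\mathrm{KL}(f)=\mathrm{KL}(\mu\|\gamma)\ge\int\log\frac{p_\lambda}\gamma\,d\mu=\tfrac d2\log2\pi+\mathbb E[h-\Theta(h)].\tag{A.4}$$

*Case (a).* Absorbing the linear map into $f$ changes neither $\mathrm{KL}(f)$ nor $D(f)$, so take $X\sim p_\lambda$. By Lemma A.2, $\mathbb Eh+\lambda D(f)=\mathbb E[mh]$, where $m(x)=\Theta'(|x|^2/2)$. As $\Theta$ is concave, $m(x)r-\Theta(r)$ is minimized at $r=|x|^2/2$. Using (A.4) and $\mathbb E[m|X|^2]=d$,

$$\mathrm{KL}(f)+\lambda D(f)\ge\tfrac d2\log2\pi+\mathbb E[mh-\Theta(h)]\ge\tfrac d2\log2\pi+\tfrac d2-\mathbb E\,\Theta(|X|^2/2)=K_{\nu,d}.$$

Under $p_\lambda$, the variable $(1+\lambda|X|^2)^{-1}$ is $\mathrm{Beta}(\nu/2,d/2)$. Hence

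$$K_{\nu,d}=\tfrac d2\log(2\pi e)-\Theta(0)-s\big(\psi(s)-\psi(\nu/2)\big).\tag{A.5}$$

*Case (b).* Write $X=e^uY$ with $u=-\frac12\log\chi$. The density of $u$ is proportional to $\exp(-\nu u-e^{-2u}/2)$, with logarithmic derivative $\chi-\nu$. Almost surely, $\langle f,JX\rangle=\frac d{du}h(e^uY)$. Integrating by parts in $u$ gives

$$\mathbb E\langle f,JX\rangle=\mathbb E[(\nu-\chi)h].$$

The boundary terms vanish because $h(x)=O(1+|x|^2)$ and $\nu>2$. It follows that $\mathbb Eh+\lambda D(f)=\lambda\,\mathbb E[\chi h]$.

Set $y=1+2\lambda h$. Minimizing over $y>0$,

$$\lambda\chi h-s\log(1+2\lambda h)=\tfrac\chi2(y-1)-s\log y\ge s-\tfrac\chi2-s\log\tfrac{2s}\chi.$$

Since $\mathbb E\chi=\nu$ and $\mathbb E\log(\chi/2)=\psi(\nu/2)$, Equations (A.4) and (A.5) give

$$\mathrm{KL}(f)+\lambda D(f)\ge K_{\nu,d}-s\big(\log s-\psi(s)\big)\ge K_{\nu,d}-1.$$

The last step uses $\psi(s)>\log s-1/s$.

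*Consequences.* Parts 1 and 2 follow from Lemma A.1. For Part 3, bounded weights bound the matrices $J$ and $B$ in (3.2). With $C$ denoting constants independent of $k$,

$$|G_b(x)|\le C(|x|+|b|),\qquad\langle f,f-Jx\rangle\ge-\tfrac14|Jx|^2\ge-C|x|^2.$$

Thus $\beta_k=1+\mathbb E|b_k|^2$ satisfies $\mathbb E|G_k|^2\le C\beta_k$ and $\beta_{k+1}\le(1+C\eta_k^2)\beta_k+C\eta_k$. Since $\sum\eta_k^2<\infty$, we get $\beta_k\le C(1+S_k)$. By dominated convergence,

$$\frac{V_T}{S_T}\le C\sum_{k<T}\eta_k^2\,\frac{1+S_k}{S_T}\longrightarrow0.\qquad∎$$

For light tails the sign reverses, and beating the Gaussian forces the biases to diverge.

**Corollary A.1.** *Let $X\sim p_\lambda$ with $\lambda<0$. For triangular ReLU flows, SGD on all biases with any step sizes satisfies*

$$\overline{\mathcal L}_T\ge\mathcal L_G-|\lambda|\,\frac{\mathbb E|b_T|^2}{2S_T}.$$

*Proof.* By (A.1), $\mathcal L(f)-\mathcal L_G+\lambda D(f)\ge\mathbb E\sum_t(J_{tt}-1-\log J_{tt})\ge0$. By Lemma A.1, $2S_T\overline D_T\ge-\mathbb E|b_T|^2$. ∎

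An ELF-AR layer applies (3.1) to each $x_t$, with parameters produced from $x_{<t}$ by a hypernetwork whose last layer is affine. In the next statement, $b$ consists of the ActNorm shifts and the rows of that last layer (with their constant terms) that produce the biases of (3.1).

**Corollary A.2.** *Let $X_t=\sigma_t(X_{<t})\,\xi_t$, where $\sigma_t>0$ and the $\xi_t$ are independent standardized Student variables with $\nu>2$. For one ReLU ELF-AR layer with any hypernetwork, (4.1) holds with $d\,K_{\nu,1}$ in place of $K_{\nu,d}$ whenever $G_b$ is integrable. So does (4.2) under SGD on $b$. This value is the error of the best model with Gaussian conditionals.*

*Proof.* In the frozen network, $f_t-x_tJ_{tt}$ is linear in $b$, and $J_{tt}$ does not depend on $b$. Hence $\langle b,G_b\rangle=\sum_tf_t(f_t-x_tJ_{tt})$. Given $X_{<t}$, apply Theorem A.4(a) in dimension one to $f_t(X_{<t},\cdot)$. Summing with the chain rule for KL divergence gives (4.1), and telescoping $|b_k|^2$ as in Lemma A.1 gives (4.2). The best Gaussian for each conditional has error $K_{\nu,1}$. ∎

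### A.4 Convergence to the Gaussian Fit

Consider the block

$$f(x)=a\odot x+c+U\,\Phi(Wx),$$

where $\Phi$ is any ReLU network with biases $b$, and entries of $U$ and $W$ may be masked. Let $\theta=(a,c,U,W,b)$ and $\theta_*=(\mathbf 1,0,0,0,0)$. The weights of $\Phi$ are separate parameters and may be updated arbitrarily.

After each SGD step on $\theta$, we allow a *safeguard* that moves any coordinates toward their values in $\theta_*$. Define

$$\Delta(f)=\mathbb E\Big[\tfrac12|f-X|^2+\sum_t\frac{(J_{tt}-1)^2}{J_{tt}}\Big].$$

**Theorem A.5.** *Let $X\sim p_\lambda$ for any $\lambda$ in Definition A.3, so that the Gaussian fit is $f(x)=x$. If every iterate is a triangular flow, then*

$$\overline\Delta_T\le(1+|\lambda|)\,\frac{|\theta_0-\theta_*|^2+V_T}{2S_T}.$$

*Further, every triangular ReLU flow satisfies $\mathbb E|\log q_f-\log\gamma|\le\Delta(f)+3\sqrt{d\,\Delta(f)}$.*

*Proof.* Freezing gives $\Phi(y)=Py+P'b$ for some matrices $P$ and $P'$. Thus

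$$J=\operatorname{diag}(a)+UPW,\qquad f-Jx=c+UP'b.$$

Define the parameter directions

$$v_1=(a-\mathbf 1,c,U,0,0),\qquad v_2=\begin{cases}(0,c,0,0,b)&\lambda>0,\\(0,c,U,-W,0)&\lambda<0.\end{cases}$$

Along $v_1$, the derivatives of $f$ and $J$ are $f-x$ and $J-I$. Along $v_2$, in both cases, they are $f-Jx$ and $0$. Therefore

$$\langle v_1+\lambda v_2,\ \mathbb E\,G\rangle=\mathbb E\big[\langle f,f-X\rangle+\operatorname{tr}J^{-1}-d\big]+\lambda D(f).$$

Substitute $\langle f,f-x\rangle=\frac12|f|^2-\frac12|x|^2+\frac12|f-x|^2$ and use (A.1). The right side becomes

$$\tfrac12\mathbb E|f-X|^2+\tfrac12\int|f-x|^2dM+\mathbb E\big[\operatorname{tr}J+\operatorname{tr}J^{-1}-2d\big].$$

Since $J$ is triangular and $M\ge0$, this is at least $\Delta(f)$.

The field $v_1+\lambda v_2$ equals $\frac12\nabla Q$, where

$$Q(\theta)=\begin{cases}|a-\mathbf 1|^2+(1+\lambda)|c|^2+|U|^2+\lambda|b|^2&\lambda>0,\\|a-\mathbf 1|^2+(1+\lambda)\big(|c|^2+|U|^2\big)+|\lambda|\,|W|^2&\lambda<0,\end{cases}$$

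with Frobenius norms for matrices. This is a diagonal quadratic form in $\theta-\theta_*$ with coefficients in $[0,1+|\lambda|]$. The safeguard cannot increase it, so

$$\mathbb EQ(\theta_{k+1})\le\mathbb EQ(\theta_k)-2\eta_k\,\mathbb E\Delta(f_k)+(1+|\lambda|)\,\eta_k^2\,\mathbb E|G_k|^2.$$

Summing over $k$ and using $Q\ge0$ proves the first claim.

For the second claim,

$$|\log q_f-\log\gamma|\le|x|\,|f-x|+\tfrac12|f-x|^2+\sum_t|\log J_{tt}|.$$

By $|\log z|\le|z-1|/\sqrt z$ and Cauchy–Schwarz, the three terms have expectations at most $\sqrt{2d\Delta}$, $\Delta$ and $\sqrt{d\Delta}$. ∎

The hypotheses are met by a masked block with the following safeguard, which applies exact Lipschitz normalization after each step:

1. Clip each $a_t$ to a fixed compact interval in $(0,\infty)$ containing $1$, and the other coordinates of $\theta$ to a fixed interval $[-R,R]$.
2. Shrink row $t$ of $U$ until $(U\Phi(Wx))_t$ has Lipschitz constant at most $La_t$ in $x_t$, for a fixed $L<1$.

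Every iterate is then a triangular flow with $J_{tt}$ bounded below. If the weights of $\Phi$ are bounded, then $|G(x)|\le C(1+|x|^2)$. For $\lambda<\frac12$ the fourth moment of $X$ is finite, so $\eta_k=T^{-1/2}$ gives $\overline\Delta_T=O(T^{-1/2})$ and $\overline{\mathcal L}_T\to\mathcal L_G$.

## B Approximation Power of ReLU Flows

To confirm that the barrier comes from training, we check that ReLU flows can represent the distributions $p_\lambda$.

**Lemma B.1.** *For $X\sim p_\lambda$, the infimum of $\mathrm{KL}(f)$ over ReLU flows is zero.*

*Proof.* Let $F(x)=r(|x|)\,x/|x|$, with $r$ increasing, be the radial map sending $p_\lambda$ to $\gamma$. It is a $C^1$ diffeomorphism from the interior of the support onto $\mathbb R^d$. On $\{|x|>R\}$, replace it by the linear map $x\,r(R)/R$.

Let $P_R=\Pr(|X|>R)$, which is also the Gaussian probability of $\{|z|>r(R)\}$. Since $\mathbb E[|X|^2\mathbf 1_{|X|>R}]=O(R^2P_R)$, the modified region contributes $O\big((1+r(R)^2+|\log R|)P_R\big)$ to the loss. This tends to zero as $R$ increases to the radius of the support, as does the contribution of $F$ on the same region. Smoothing the corner of the radial profile gives a $C^1$ diffeomorphism $\tilde F$ of $\mathbb R^d$ that is linear outside a ball and has arbitrarily small KL error.

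Let $F_\epsilon$ interpolate $\tilde F$ on the standard triangulation of the grid $\epsilon\mathbb Z^d$. It equals $\tilde F$ outside a fixed ball, and it converges to $\tilde F$ uniformly together with its Jacobian. For small $\epsilon$, the map $F_\epsilon\circ\tilde F^{-1}$ is the identity plus a contraction. Hence $F_\epsilon$ is a bijection, and $\mathrm{KL}(F_\epsilon)\to\mathrm{KL}(\tilde F)$.

Finally, every continuous piecewise affine function on $\mathbb R^d$ with finitely many pieces is a ReLU network (Arora et al., 2018, Theorem 2.1). Applying this to each coordinate shows that $F_\epsilon$ is a ReLU flow. ∎
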